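\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\Field}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}
\sloppy

\title{\Large\textbf{Perfect Quantum Network Communication\\ with Delayed Choice of Targets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the perfect transfer of a quantum state from $k$ sources to an ordered set of $k$ targets that is announced only after the intermediate nodes of the network have finished their work. The channels are noiseless and classical communication is free. Kobayashi, Le~Gall, Nishimura, and R\"otteler solved this task at the classical multi-cast rate, which can be smaller than the optimal rate by a factor of order~$k$. It is proved here that, on every network, the task can be solved at one third of the best rate that can be guaranteed when the targets are known in advance. The optimal rate is therefore within a factor $O(\log k)$ of the cut bound. It is determined exactly when the sources may share entanglement, when several sources may choose the same target, and when there are two sources and two targets. Finally, networks are constructed on which the intermediate nodes lose a factor $(\log k)^{1/4-o(1)}$ if they only swap entanglement along fixed paths.
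\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a network of noiseless quantum channels whose nodes have free classical communication and no prior entanglement. A set $S$ of $k$ sources holds an unknown state, and $T$ is a set of at least $k$ possible targets. The remaining nodes are called \emph{relays}. First the network is used and the relays finish their work. Only then is a \emph{request} announced, namely an injective map $f\colon S\to T$. Using local operations and classical communication (LOCC), the sources and targets must now deliver the part of the state held by each source $s$ to $f(s)$, without error. Let $D$ be the optimal rate of this task, in qubits per source and per use of the network.

Kobayashi, Le~Gall, Nishimura, and R\"otteler~\cite[Theorems~4 and~5]{KLNR1} proved that $D$ is at least the rate of classical multi-cast from $S$ to $T$. Multi-cast forces every target to receive all $k$ messages, although each target finally needs at most one. On a star with unit capacities, for instance, the multi-cast rate is $1/k$, while any request known in advance can be served at rate one.

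A natural benchmark is the largest rate $C$ at which every request can be served if all nodes know it from the start. Clearly $D\le C$. The main result of this paper (Theorem~\ref{th:main}) is that every network satisfies
\[
C/3\;\le\; D\;\le\; C ,
\]
whatever the numbers of sources and targets. Thus the multi-cast hypothesis is replaced by one that is also necessary, up to a factor of three in the rate. It follows that $D$ is within a factor $O(\log k)$ of the cut bound on every network, and within a constant factor on planar networks (Corollary~\ref{cor:cut}).

The protocol has four steps. (i)~Each edge is used in both directions to run a generic linear code. This produces a state from which $S$ can later become maximally entangled with any $k$ targets, but in a scrambled basis. (ii)~The protocols for just $k$ fixed requests are run, in order to connect all sources to $k$ fixed targets, called hubs. (iii)~Each hub receives a $1/k$ fraction of every message, together with the source side of one copy of the state from the first step. (iv)~Once the request is known, each hub undoes the scrambling locally and teleports its part of the messages.

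Exact rates are obtained in three cases. If the sources may share entanglement for free, the optimal rate is a min-cut (Theorem~\ref{th:joint}). If requests need not be injective, the optimal rate is given by undirected cuts and is at least the multi-cast rate (Theorem~\ref{th:maps}); this recovers the rate of~\cite{KLNR1} with no loss and under a weaker hypothesis. For two sources and two targets, $D$ is the smaller of the cut bound and one further quantity (Theorem~\ref{th:two}). This last formula shows that the constant $1/3$ cannot be raised above $2/3$.

Some coding at the relays is indispensable for the main result. Entanglement swapping along fixed paths turns out to be enough for the rate of~\cite{KLNR1}, but there are networks with $D=C=1$ on which it achieves at most $(\log k)^{-1/4+o(1)}$ (Theorem~\ref{th:swap}).

\paragraph{Related work}
Most work on quantum network coding concerns a request that is known in advance. Leung, Oppenheim, and Winter~\cite{LOW} gave cut bounds and observed that free classical communication makes the network undirected. Kobayashi et al.~\cite{KLNR2,KLNR3} turned every classical solution of a $k$-pair problem, linear or not, into a perfect quantum one. B\"auml, Azuma, Kato, and Elkouss~\cite{BAKE} bounded such rates by multi-commodity flows. Classical coding can beat routing even in undirected networks~\cite{ZLL}, so it matters that Theorem~\ref{th:main} treats the protocols behind $C$ as black boxes. Kato, Murao, and Owari~\cite{KMO} extended~\cite{KLNR1} to the distribution of clones, still under a multi-cast hypothesis. Liu, Li, and Li~\cite{LLL} and Cai, Han, Yang, and Zang~\cite{CHYZ} proved that this hypothesis allows any one request to be routed fractionally in the undirected graph. Theorem~\ref{th:maps} is a short deduction from~\cite{LLL}, where relays are also eliminated in the course of the proof. Bravyi, Sharma, Szegedy, and de~Wolf~\cite{BSSW} studied states from which any $k$ EPR pairs can be extracted. They count qubits per party, whereas here the state has to be made by a given network.

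Several known ideas enter the proofs. Lemma~\ref{lem:code} combines the algebraic method of Koetter and M\'edard~\cite{KM} with the phase corrections of~\cite{KLNR1}. That generic measurements attain the min-cut is known from entanglement of assistance~\cite{SVW,HOW} and random tensor networks~\cite{HNQ}; the lemma gives a zero-error form that serves all requests at once. Spreading the load over hubs is the idea of Valiant and Brebner~\cite{VB}, and a single party acts as a hub in~\cite{SME}. The example in Section~\ref{sec:example} plays an isoperimetric inequality against squared Euclidean distance, as in integrality gaps for sparsest cut~\cite{DKSV}. It is also related to lower bounds for vertex sparsifiers~\cite{MM}, and its smoothing step follows a standard discretization technique~\cite{GNS}.

\section{Preliminaries}

\subsection{Quantum Information}
\label{sec:qi}

A register of $m$ qubits is given a basis indexed by $\Field_{2^m}$, and normalization factors are omitted. Thus $\sum_z\ket{z}\ket{z}$ consists of $m$ EPR pairs. Consider a state $\sum_x\alpha_x\ket{x}\ket{g(x)}\ket{g'(x)}$, where $g'$ is a known $\Field_2$-affine function. Measuring each qubit of the last register in the Hadamard basis introduces a sign that is a known affine function of $x$, and this sign can be removed by $\sigma_Z$ gates on the qubits of $x$~\cite[Lemmas~2 and~3]{KLNR1}. We call this LOCC operation \emph{erasing} the last register.

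Two standard facts are used for upper bounds~\cite{NC}. The entropy of entanglement of a bipartite pure state does not increase on average under LOCC. The Holevo quantity of an ensemble is nonnegative and does not increase when a subsystem is discarded.

\subsection{Convention on Networks and Rates}

The graph $G$ is undirected, and each edge $e$ has a positive rational capacity $c(e)$. The sets $S$ and $T$ are disjoint, $|S|=k\le|T|$, and the nodes of $X=S\cup T$ are called \emph{terminals}. For $U\subseteq V$, let $c(U)$ be the total capacity of the edges with exactly one end in $U$. For an auxiliary graph, the same quantity is written $d(U)$.

Using the network $N$ times, where all $Nc(e)$ are integers, means sending $Nc(e)$ qubits over each edge $e$. By teleportation, this is equivalent to sharing one EPR pair on each edge of the multigraph $NG$ that has $Nc(e)$ copies of $e$. A protocol has \emph{rate} $\ell/N$ if it uses the network $N$ times and transfers $\ell$ qubits from each source $s$ to $f(s)$. All protocols in this paper are perfect: they succeed with certainty on every input, including inputs entangled with other systems.

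\begin{definition}
An \emph{informed protocol} for $f$ is an LOCC protocol among all nodes that may depend on $f$ throughout. A \emph{delayed-choice protocol} has a first stage of LOCC among all nodes that does not depend on $f$, and a second stage of LOCC among the terminals that may depend on $f$. Let $C$ be the minimum, over all requests, of the supremum of the rates of informed protocols. Let $D$ be the supremum of the rates of delayed-choice protocols that serve all requests.
\end{definition}

The protocol of~\cite{KLNR1} is a delayed-choice protocol. We call a delayed-choice protocol a \emph{swapping protocol} if the relays do nothing but swap entanglement along a fixed family of edge-disjoint paths of $NG$, whose ends are terminals and whose inner nodes are relays. The terminals may process the resulting EPR pairs by arbitrary LOCC.

Let $\delta(U)$ be the maximum, over all requests $f$, of the number of pairs $(s,f(s))$ separated by $U$. Define
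\[
\Phi=\min_{U}\frac{c(U)}{\delta(U)},
\qquad
\mu=\min_{T_0\subseteq T,\ |T_0|=k}\ \min_U\frac{c(U)}{\bigl|\,|U\cap S|-|U\cap T_0|\,\bigr|},
\]
where, here and below, terms with denominator zero are omitted. We call $\Phi$ the \emph{cut bound}. If the sources send halves of EPR pairs, some request creates $\ell\delta(U)$ EPR pairs across $U$ out of $Nc(U)$. Moreover, $U$ separates at least $\bigl||U\cap S|-|U\cap T_0|\bigr|$ pairs of any bijection $S\to T_0$. Hence
\begin{equation}\label{eq:chain}
D\le C\le\Phi\le\mu .
\end{equation}

\subsection{Multi-Commodity Flows}

A set of demands satisfies the \emph{cut condition} if the capacity of each cut is at least the demand that it separates. The following results on fractional routing in undirected graphs will be used.
\begin{enumerate}
\item[(F1)] If $k\ge2$ demands satisfy the cut condition, then an $\Omega(1/\log k)$ fraction of each can be routed simultaneously~\cite{LLR,AR}.
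\item[(F2)] If the graph is planar, and equal demands between all pairs of some set of nodes satisfy the cut condition, then an $\Omega(1)$ fraction of each can be routed simultaneously~\cite{KPR}.
\item[(F3)] Two demands that satisfy the cut condition can be routed~\cite{Hu}.
\item[(F4)] Consider demands $r_i$ from nodes $s_i$ to nodes $t_i\in T$. Suppose that the max-flow between any two nodes of $T$ is at least $\sum_i r_i$, and that all $s_i$ can simultaneously route their amounts $r_i$ to one node of $T$. Then the given demands can be routed~\cite[Theorem~1]{LLL}.
\end{enumerate}
A feasible routing problem with rational data has a rational solution. For suitable $N$, this solution is a family of edge-disjoint paths in $NG$, and entanglement swapping implements it exactly.

\section{Sending Quantum States to Targets Chosen Later}

The first lemma constructs the state used in step~(i). A \emph{port} is a label attached to a node, and a node may have several ports. Two sets of ports of equal size are \emph{linked} if some bijection between them is realized by edge-disjoint paths.

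\begin{lemma}\label{lem:code}
Let $\Gamma$ be a multigraph with a finite set $P$ of ports, and let $I\subseteq P$. For some $m$, the nodes can convert $2m$ EPR pairs per edge, by LOCC, into a state $\ket{\Psi}$ with $2m$ qubits per port that has the following property. For every $B\subseteq P\setminus I$ linked to $I$, single-qubit measurements on the ports outside $I\cup B$ and Pauli corrections turn $\ket{\Psi}$ into a known maximally entangled state between the qubits of $I$ and the qubits of $B$.
\end{lemma}

\begin{proof}
Replace each edge by two opposite arcs. Give each arc $a$ a variable $z_a$, and give each port $p$ an input $x_p$ and an output $y_p$. Let each node map the variables of its incoming arcs and its inputs linearly to the variables of its outgoing arcs and its outputs. In matrix form,
\[
z=Fz+Kx,\qquad y=Lz+Jx,
\]
where the entries that connect two objects at the same node are independent indeterminates over $\Field_2$, and the other entries are zero. The polynomial $\det(1-F)$ has constant term one, so the transfer matrix $M=J+L(1-F)^{-1}K$ is well defined.

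Let $B$ be linked to $I$. Assign the values $0$ and $1$ to the indeterminates so that each linking path carries the input at either end to the output at the other end, and nothing else is transmitted. This is possible because the paths are edge-disjoint and their two directions use different arcs. Then $F$ is nilpotent, and the blocks $M_{BI}$ and $M_{IB}$ are permutation matrices. Hence $\det M_{BI}$ and $\det M_{IB}$ are nonzero rational functions. There are finitely many sets $B$. For large $m$ we can therefore fix values in $\Field_{2^m}$ for which $1-F$ and all of these blocks are invertible.

The state is prepared as follows. The two ends of each arc $a$ share $\sum\ket{z_a}\ket{z_a}$, and each port $p$ gets a register in the state $\sum\ket{x_p}$. For every arc $a$, its tail measures the value
\[
u_a=z_a-(Fz+Kx)_a ,
\]
which is a function of registers that it holds, and announces it. What remains is the uniform superposition over all $x$, with $z=(1-F)^{-1}(Kx+u)$. The node of each port $p$ computes $(Lz+Jx)_p$ in a new register and subtracts the known constant $(L(1-F)^{-1}u)_p$. The arc registers contain affine functions of $x$ and are erased. The result is
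\[
\ket{\Psi}=\sum_x\ \bigotimes_{p\in P}\ket{x_p,(Mx)_p}.
\]

Now let $B$ be given. For each port outside $I\cup B$, measure its input register in the computational basis and erase its output register. Subtract the contributions of the measured inputs from the remaining outputs. This leaves
\[
\sum_{x_I,x_B}\ket{x_I,\ M_{II}x_I+M_{IB}x_B}\ \ket{x_B,\ M_{BI}x_I+M_{BB}x_B}.
\]
Since $M_{IB}$ and $M_{BI}$ are invertible, the content of each of the two kets is a bijective function of $(x_I,x_B)$. The state is thus maximally entangled.
\end{proof}

A party that holds all qubits of $I$ can apply a unitary to this last state and obtain an EPR pair with each qubit of $B$. Separate sources cannot do this, and the hubs will do it for them.

Fix a set $W\subseteq T$ of $k$ hubs. Let $\gamma$ be the supremum of $kb/N$ over all $b$ and $N$ such that $N$ uses of the network and LOCC among all nodes give $b$ EPR pairs to every pair $(s,w)\in S\times W$ simultaneously.

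\begin{lemma}\label{lem:hubs}
We have $\gamma\ge C$.
\end{lemma}

\begin{proof}
Write $S=\{s_1,\dots,s_k\}$ and $W=\{w_1,\dots,w_k\}$. Each pair in $S\times W$ occurs in exactly one of the $k$ requests $f_j(s_i)=w_{i+j}$, with indices modulo $k$. Let $0<r<C$. Each $f_j$ has an informed protocol of rate at least $r$, and after repetition these protocols all transfer the same number $b$ of qubits per source. Run them one after another on halves of EPR pairs. This takes at most $kb/r$ uses.
\end{proof}

The two lemmas combine to give the main result.

\begin{theorem}\label{th:main}
Every network satisfies $C/3\le D\le C$. More precisely, if $\mu,\gamma>0$, then
\begin{equation}\label{eq:main}
D\ \ge\ \Bigl(\frac1\mu+\frac2\gamma\Bigr)^{-1},
\end{equation}
and this bound holds even if only the targets take part in the second stage.
\end{theorem}

\begin{proof}
By~\eqref{eq:chain} and Lemma~\ref{lem:hubs}, it suffices to prove~\eqref{eq:main}. Write $\mu=\ell/N$, where all $Nc(e)$ are integers. Attach $\ell$ ports to each terminal of $NG$. Let $I$ be the set of ports at the sources, and let $B(T_0)$ be the set of ports at a $k$-element set $T_0\subseteq T$. By the definition of $\mu$,
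\[
Nc(U)\ge\ell\,|U\cap S|-\ell\,|U\cap T_0|\qquad\text{for all }U\subseteq V .
\]
The integral max-flow min-cut theorem shows that every $B(T_0)$ is linked to $I$.

Lemma~\ref{lem:code} gives a state with $2m\ell$ qubits per terminal at a cost of $2mN$ uses. Let $0<\gamma'<\gamma$. Choose a multiple $b$ of $2m\ell$ such that $2b$ EPR pairs for every pair in $S\times W$ can be made with at most $2kb/\gamma'$ uses. The message of each source consists of $k$ blocks of $b$ qubits, indexed by $W$.

The first stage is as follows.
\begin{enumerate}
\item For each $w\in W$, prepare $b/(2m\ell)$ copies of the state of Lemma~\ref{lem:code}, and call their product $\ket{\Psi_w}$. Each terminal holds $b$ qubits of $\ket{\Psi_w}$. This takes $kb/\mu$ uses in total.
\item Create $2b$ EPR pairs between every source and every hub. This takes at most $2kb/\gamma'$ uses.
\item For each $w\in W$, every source teleports to $w$ its message block with index $w$ and its $b$ qubits of $\ket{\Psi_w}$.
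\end{enumerate}
Nothing so far depends on the request, and all remaining qubits are held by targets.

Let $f$ be announced, and put $T_0=f(S)$. The targets apply the measurements and corrections of Lemma~\ref{lem:code} for $B(T_0)$ to every copy. The hub $w$ holds all qubits of $\ket{\Psi_w}$ that belong to $I$. By a local unitary it therefore obtains $b$ EPR pairs with each node of $T_0$. It uses them to teleport the block that it received from $s$ to $f(s)$, for every $s$.

Every block reaches its destination through perfect teleportations. Thus $kb$ qubits per source are transferred with at most $kb(1/\mu+2/\gamma')$ uses. Letting $\gamma'$ tend to $\gamma$ proves~\eqref{eq:main}.
\end{proof}

In particular, $D$ can be estimated from the cuts of the network alone, with a loss that does not depend on $|T|$ or $|V|$.

\begin{corollary}\label{cor:cut}
For $k\ge2$, every network satisfies $\Omega(\Phi/\log k)\le D\le\Phi$. If $G$ is planar, then $D=\Theta(\Phi)$. The implied constants are absolute.
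\end{corollary}

\begin{proof}
For each request, demands of size $\Phi$ satisfy the cut condition. So $C=\Omega(\Phi/\log k)$ by (F1), and Theorem~\ref{th:main} applies.

For planar $G$, put a demand $\Phi/(2k)$ between any two nodes of $S\cup W$. A set $U$ containing $j$ of these $2k$ nodes separates a demand of
\[
\frac{\Phi\, j(2k-j)}{2k}\le\Phi\min\{j,2k-j\}\le\Phi\,\delta(U)\le c(U).
\]
The second inequality holds because $U$ separates $\min\{j,2k-j\}$ pairs of a suitable bijection $S\to W$. Thus $\gamma=\Omega(\Phi)$ by (F2). The claim follows from~\eqref{eq:chain} and~\eqref{eq:main}.
\end{proof}

\section{Determining the Exact Rate}

When the sources can act as one party, no hubs are needed and the delay costs nothing.

\begin{theorem}\label{th:joint}
Suppose that the sources may share unlimited entanglement with each other. Then the optimal delayed-choice rate and the optimal informed rate are both equal to
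\[
\mu_0=\min_{U\subseteq V\setminus S}\frac{c(U)}{\min\{k,|U\cap T|\}} .
\]
\end{theorem}

\begin{proof}
A set $U\subseteq V\setminus S$ contains $\min\{k,|U\cap T|\}$ destinations of some request, and the free entanglement does not cross $U$. This proves the upper bound. For the lower bound, merge the sources into one node and write $\mu_0=\ell/N$. Attach a set $I$ of $k\ell$ ports to this node and $\ell$ ports to each target. We have $Nc(U)\ge\ell|U\cap T_0|$ whenever $U\subseteq V\setminus S$ and $|T_0|=k$, so the ports of $T_0$ are linked to $I$ in $NG$. By Lemma~\ref{lem:code}, after $2mN$ uses the merged node can obtain $2m\ell$ EPR pairs with each of any $k$ targets in the second stage. It then teleports the messages.
\end{proof}

The other two exact results use swapping protocols. To \emph{split off} two edges $va$ and $vb$ at $v$ means to replace them by an edge $ab$, which is deleted if $a=b$. This is the effect of entanglement swapping at $v$, and it never increases a cut.

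Call $p\colon 2^V\to\{0,2,4,\dots\}$ a \emph{requirement} if $p(U)$ depends only on $U\cap X$, if $p(\emptyset)=0$ and $p(U)=p(V\setminus U)$, and if any sets $A,B$ with $p(A),p(B)>0$ satisfy at least one of
\begin{align}
p(A)+p(B)&\le p(A\cap B)+p(A\cup B),\label{eq:sup}\\
p(A)+p(B)&\le p(A\setminus B)+p(B\setminus A).\label{eq:neg}
\end{align}
The next lemma is an uncrossing argument of the kind used in the theory of multiflow locking (see~\cite{FKS}). It is proved for completeness.

\begin{lemma}\label{lem:split}
Let $p_1$ and $p_2$ be requirements. Suppose that a loopless multigraph on $V$ has even degrees and satisfies $d\ge p_1$ and $d\ge p_2$. Then edges can be split off at the relays, preserving both inequalities, until every relay is isolated.
\end{lemma}

\begin{proof}
A split preserves even degrees and decreases the number of edges. So it suffices to find one valid split at a relay $v$ of positive degree. Call $U$ \emph{$j$-tight} if $v\notin U$ and $d(U)=p_j(U)$. Among the sets avoiding $v$, splitting off $va$ and $vb$ changes $d$ only on those that contain $a$ and $b$, where it decreases by two. All cuts are even. Hence the split is valid unless $a$ and $b$ lie in a common $j$-tight set for some $j$.

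Let $A$ and $B$ be $j$-tight sets that contain a common neighbor of $v$. Then $p_j(A),p_j(B)>0$. An edge joins $A\cap B$ to $V\setminus(A\cup B)$, so $d(A)+d(B)>d(A\setminus B)+d(B\setminus A)$, which rules out~\eqref{eq:neg}. Thus~\eqref{eq:sup} holds, and the submodularity of $d$ shows that $A\cup B$ is $j$-tight.

Write $e\sim_j e'$ for two edges at $v$ if they are equal or their other ends lie in a common $j$-tight set. By the previous paragraph, this is an equivalence relation. It has at least two classes. Otherwise one $j$-tight set $U$ would contain all neighbors of $v$, giving $d(U\cup\{v\})<d(U)=p_j(U\cup\{v\})$.

Take $e\not\sim_1 e'$. If $e\not\sim_2e'$, this pair can be split off. Otherwise take $e''$ outside their common $\sim_2$-class. It is not $\sim_1$-equivalent to both $e$ and $e'$, so it can be split off with one of them.
\end{proof}

In the protocol of~\cite{KLNR1} each target holds a qubit of every cat state, so it also serves requests that are not injective. The next theorem gives the optimal rate for this stronger task. Say that $U$ \emph{divides} $T$ if both $U\cap T$ and $T\setminus U$ are nonempty.

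\begin{theorem}\label{th:maps}
If all maps $S\to T$ are allowed as requests, the optimal delayed-choice rate is
\[
R=\min\Bigl\{\ \min_{U\text{ divides }T}\frac{c(U)}{k},\ \ \min_{U\cap T=\emptyset}\frac{c(U)}{|U\cap S|}\ \Bigr\},
\]
and a swapping protocol attains it. In particular $D\ge R$. If classical multi-cast from $S$ to $T$ is possible at rate $r$ per source in some orientation of $G$, then $R\ge r$.
\end{theorem}

\begin{proof}
A set $U$ that divides $T$ separates all $k$ pairs of a suitable map, and a set disjoint from $T$ separates $|U\cap S|$ pairs of every map. So no rate above $R$ is possible.

Write $R=\ell/N$, where $\ell$ and all $Nc(e)$ are even. Let $p_1(U)=k\ell$ if $U$ divides $T$. Let $p_2(U)=\ell|U\cap S|$ if $U\cap T=\emptyset$, and $p_2(U)=\ell|S\setminus U|$ if $T\subseteq U$. All other values are zero. If $A$ and $B$ divide $T$, then so do both $A\cap B$ and $A\cup B$, or both $A\setminus B$ and $B\setminus A$. Hence $p_1$ is a requirement. So is $p_2$: equality holds in~\eqref{eq:sup} if both sets avoid $T$ or both contain $T$, and in~\eqref{eq:neg} if one avoids $T$ and the other contains it.

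In the first stage, the relays carry out the splits of Lemma~\ref{lem:split} on $NG$. In the resulting multigraph on $X$, the max-flow between any two targets is at least $k\ell$. Also, every set $U$ that avoids a fixed target has $d(U)\ge\ell|U\cap S|$, so all sources can simultaneously route $\ell$ units to that target. By (F4), this multigraph routes demands of size $\ell$ for every map $f$. There are finitely many maps, so a common number of repetitions of the first stage makes all these routings integral.

Finally, multi-cast at rate $r$ requires the arcs leaving $U$ to have capacity at least $r|U\cap S|$ whenever $T\not\subseteq U$. If $U$ divides $T$, this applies to both $U$ and its complement, and so $c(U)\ge rk$. Hence $R\ge r$.
\end{proof}

In general the delay does have a price, and for two sources and two targets it can be computed. For $Y\subseteq X$, put $\lambda(Y)=\min\{c(U):U\cap X=Y\}$.

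\begin{theorem}\label{th:two}
If $|S|=|T|=2$, then $C=\Phi$ and
\[
D=\min\{\Phi,\ \Lambda/6\},\qquad\text{where }\ \Lambda=\sum_{x\in X}\lambda(\{x\}).
\]
\end{theorem}

\begin{proof}
The equality $C=\Phi$ follows from (F3). Put $P_1=\{s_1,t_1\}$, $P_2=\{s_1,t_2\}$, and $P_3=\{s_1,s_2\}$. Then $\Phi$ is the smallest of the numbers $\lambda(\{x\})$ and $\lambda(P_j)/2$.

\emph{Upper bound.} For a pure state of the four terminals, let $h(Y)$ be the entropy of $Y\subseteq X$, and set
\[
\Theta=\sum_{x\in X}h(\{x\})-h(P_1).
\]
This quantity is additive on tensor products, and it is nonnegative by subadditivity. It does not increase on average under LOCC, by an argument in the style of~\cite{LPSW}. Indeed, let $x$ perform a measurement with one Kraus operator per outcome. For $Y\subseteq X\setminus\{x\}$, the average decrease of $h(Y)$ is the Holevo quantity $\chi(Y)$ of the ensemble induced on $Y$. Let $P'$ be the one of $P_1$ and $X\setminus P_1$ that avoids $x$. Complementary sets have equal entropy, so the average decrease of $\Theta$ is
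\[
\chi(X\setminus\{x\})-\chi(P')+\sum_{y\ne x}\chi(\{y\})\ \ge\ 0 .
\]

Take a delayed-choice protocol of rate $\ell/N$, and let each source input halves of $\ell$ EPR pairs while keeping the other halves. Refine all operations into measurements with one Kraus operator per outcome, and let each relay measure all its qubits at the end of the first stage. The protocol ignores the additional outcomes. In each branch the terminals now hold a pure state, which ends as the required EPR pairs tensored with some pure state.

Let a bar denote the average over branches at the end of the first stage. The request $s_i\mapsto t_i$ ends with $\Theta\ge4\ell$, so $\bar\Theta\ge4\ell$. The other request ends with $h(P_1)\ge2\ell$, so $\bar h(P_1)\ge2\ell$. Monotonicity of entanglement across a minimum cut gives $\bar h(\{x\})\le N\lambda(\{x\})$. Therefore
\[
N\Lambda\ \ge\ \sum_{x\in X}\bar h(\{x\})\ =\ \bar\Theta+\bar h(P_1)\ \ge\ 6\ell .
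\]

\emph{Lower bound.} Choose $N$ such that all $Nc(e)$ are even. Let $p_j(U)=N\lambda(U\cap X)$ if $U\cap X$ or $X\setminus U$ is a singleton or equals $P_j$, and let $p_j(U)=0$ otherwise. Two such subsets of $X$ are nested, are disjoint, or cover $X$. Equality holds in~\eqref{eq:sup} in the first case and in~\eqref{eq:neg} in the other two, so $p_j$ is a requirement.

Let $H_j$ be the multigraph on $X$ obtained from $NG$ by Lemma~\ref{lem:split} for the two requirements $p_i$ with $i\ne j$. Its cuts satisfy $d(Y)\le N\lambda(Y)$ for all $Y\subseteq X$, with equality for singletons and for $P_i$ with $i\neq j$. Every graph on $X$ satisfies $\sum_i d(P_i)=\sum_x d(\{x\})$, since both sides count each edge twice. Thus in $H_j$,
\[
d(P_j)=N(\lambda(P_j)-\Delta),\qquad\text{where }\ \Delta=\sum_{i=1}^3\lambda(P_i)-\Lambda\ge0 .
\]

Let $r=\min\{\Phi,\Lambda/6\}$. The three numbers $\lambda(P_j)-2r$ are nonnegative, and their sum is $\Delta+\Lambda-6r\ge\Delta$. So there are rationals $\theta_j\ge0$ with sum one and $\theta_j\Delta\le\lambda(P_j)-2r$. In the first stage, spend a fraction $\theta_j$ of the uses on making $H_j$. Per use, the resulting graph on $X$ has capacity at least $r$ around each terminal and at least $2r$ across each $P_j$. By (F3), it routes either request at rate $r$.
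\end{proof}

For the star with one relay and four unit edges, the theorem gives $C=1$ and $D=2/3$.

\section{Example: A Network That Needs Coding}
\label{sec:example}

This section shows that no swapping protocol can replace the code of Lemma~\ref{lem:code} in Theorem~\ref{th:main}, even with a smaller constant.

\begin{theorem}\label{th:swap}
For infinitely many $k$, there is a network with $k$ sources and $D=C=1$ on which every swapping protocol has rate
\[
O\!\left(\frac{(\log\log k)^{3/2}}{(\log k)^{1/4}}\right).
\]
On this network, each request known in advance can be routed at rate one.
\end{theorem}

Let $m$ be a large multiple of four, and put $\rho=m^2$, $q=m^3$, $n=q^m$, and $k=n/m$. Let $\mathcal W$ be a multiset of $O(m^2)$ vectors in $\{\pm1\}^m$ such that the coordinates of a random member are uniform and four-wise independent~\cite{ABI}. Write $\|\cdot\|$ for the Euclidean norm. For $a\in\mathbb R^m$, the variable $w\cdot a$ has second moment $\|a\|^2$ and fourth moment at most $3\|a\|^4$. H\"older's inequality therefore gives
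\begin{equation}\label{eq:dirs}
\|a\|\le\sqrt3\ \Exp_{w\in\mathcal W}|w\cdot a| .
\end{equation}

Consider the two grids
\[
Q=\{z\in(\mathbb Z+\tfrac12)^m:\|z\|_\infty<q/2\},\qquad
Q^+=\{z\in(\mathbb Z+\tfrac12)^m:\|z\|_\infty<q/2+2\rho\}.
\]
Then $|Q|=n$ and $|Q^+|=(1+4/m)^m n\le e^4n$. The relays are the points of $Q^+$, and there are four kinds of edges.
\begin{description}
\item[Axis edges] Relays that differ by a coordinate unit vector are joined with capacity $3m^2$.
\item[Diagonal edges] For each $w\in\mathcal W$, relays $z$ and $z+w$ are joined with capacity $q/|\mathcal W|$.
\item[Target edges] Each $z\in Q$ is joined to its own target $t_z$ with capacity one.
\item[Source edges] The source $s_1$ is joined to each $z\in Q$ with capacity $1/m$, and to each of the other $k-1$ sources with capacity one.
\end{description}
The axis and diagonal edges are called \emph{inner edges}. Their total capacity is at most $4e^4nq$.

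\begin{lemma}\label{lem:iso}
Let $U\subseteq Q^+$ and $u=|U\cap Q|$. The inner edges leaving $U$ have total capacity at least $\min\{u,n-u\}$.
\end{lemma}

\begin{proof}
Let $A$ be the number of axis edges leaving $U$. Let $A_w$ be the number of diagonal edges for $w$ leaving $U$, and let $\bar A$ be the average of $A_w$ over $\mathcal W$. The capacity in question is $3m^2A+q\bar A$.

Let $\varphi$ be the indicator function of the union of the unit cubes centered at the points of $U$. Let $\kappa$ be the uniform probability density on $[-\rho,\rho]^m$, and consider the Lipschitz function $g=\varphi*\kappa$. Put $K=[-q/2,q/2]^m$. The estimates below involve $\varphi$ only in the open cube $\|x\|_\infty<q/2+2\rho$. There its partial derivatives $\partial_i\varphi$ are signed measures whose total variations add up to $A$.

Translating one coordinate at a time gives $\int_K|\varphi(x+y)-\varphi(x)|\,dx\le\rho A$ for $\|y\|_\infty\le\rho$. Also, the integral of $|\varphi(x+w)-\varphi(x)|$ over $K+y$ is at most $A_w$. Averaging over $y$ yields
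\begin{equation}\label{eq:smooth}
\int_K|\varphi-g|\le\rho A,\qquad \int_K|g(x+w)-g(x)|\,dx\le A_w .
\end{equation}
The function $w\cdot\nabla g$ is the convolution of $\kappa$ with $\sum_iw_i\partial_i\varphi$, a measure of total variation at most $A$. For $0\le\tau\le1$, translation by $\tau w$ changes $\kappa$ by at most $m/\rho=1/m$ in $L^1$. Hence it changes $w\cdot\nabla g$ by at most $A/m$ in $L^1(K)$. Since $g(x+w)-g(x)=\int_0^1w\cdot\nabla g(x+\tau w)\,d\tau$ for almost all $x$, it follows that $\int_K|w\cdot\nabla g|\le A_w+A/m$. By~\eqref{eq:dirs},
\begin{equation}\label{eq:grad}
\int_K\|\nabla g\|\le\sqrt3\,(\bar A+A/m).
\end{equation}

The Maurey--Pisier inequality~\cite{Pisier} states that $\Exp|F-\Exp F|\le\sqrt{\pi/2}\;\Exp\|\nabla F\|$ for a Lipschitz function $F$ of a standard Gaussian vector. The uniform distribution on $K$ is the image of the Gaussian distribution under a coordinatewise map with Lipschitz constant $q/\sqrt{2\pi}$. So $\Exp|g-\Exp g|\le(q/2)\,\Exp\|\nabla g\|$, with expectations now taken over $K$. As $K$ has volume $n$, the bounds~\eqref{eq:smooth} and~\eqref{eq:grad} give
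\[
\min\{u,n-u\}\le\frac{2u(n-u)}{n}=n\,\Exp|\varphi-\Exp\varphi|
\le2\rho A+\frac{\sqrt3\,q}{2}\Bigl(\bar A+\frac Am\Bigr)\le3m^2A+q\bar A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:swap}]
Let $U\subseteq V\setminus S$ contain $u$ points of $Q$ and $b$ targets. By Lemma~\ref{lem:iso},
\[
c(U)\ge|b-u|+\frac um+\min\{u,n-u\}\ge|b-u|+\min\{k,u\}\ge\min\{k,b\}.
\]
Thus $s_1$ can route one unit to each of any $k$ targets, and the protocol of Theorem~\ref{th:joint} runs at rate one with $s_1$ as the merged node. The other sources pass their messages to $s_1$ over their own edges. Since each target has a single unit edge, $D=C=1$.

Now take a swapping protocol of rate $r$. Its paths define a graph $H$ on the terminals, in which each path gives an edge of weight $1/N$. Each target has weighted degree at most one, and the edges between $S$ and $T$ have total weight at most $k$. Any set $Y$ of at most $k$ targets is contained in the image of some request. The terminals have no entanglement other than $H$, so
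\begin{equation}\label{eq:need}
d(Y)\ge r|Y|\qquad\text{for all }Y\subseteq T\text{ with }|Y|\le k .
\end{equation}
We shall partition $T$ into sets of this size while cutting little of $H$.

Put $\beta=q\sqrt{2m\ln m}$. Call $z\in Q$ and its target \emph{good} if $|z\cdot w|\le\beta$ for all $w\in\mathcal W$. By Hoeffding's inequality, a given $w$ violates this bound for at most a $2m^{-4}$ fraction of $Q$. So the edges of $H$ at targets that are not good have total weight $O(n/m^2)$.

Let a path with $L$ inner edges join two good targets $t_x$ and $t_y$. The vector $y-x$ is the sum of its $L$ steps, and each step has inner product at most $2\beta$ with $y-x$. Hence $\|y-x\|^2\le2\beta L$. The weighted sum of $L$ over all paths is at most the total capacity $4e^4nq$ of the inner edges, and the edges of $H$ within $T$ have total weight at most $n/2$. By the Cauchy--Schwarz inequality, the weighted sum of $\|y-x\|$ over the edges between good targets is at most
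\begin{equation}\label{eq:short}
\sqrt{\frac n2\cdot2\beta\cdot4e^4nq}=O\bigl(nq\,(m\ln m)^{1/4}\bigr).
\end{equation}

Choose $j=\lceil4\ln m\rceil$ distinct coordinates at random. For each of them, choose uniformly one of the $q/2+1$ integer thresholds in $[-q/4,q/4]$. These thresholds partition $Q$, and hence $T$, into boxes of size at most $(3/4)^jn\le k$. Two points $x$ and $y$ are separated with probability at most
\[
\frac jm\cdot\frac{2\|y-x\|_1}{q}\le\frac{2j\,\|y-x\|}{q\sqrt m}.
\]
By~\eqref{eq:short}, some choice cuts edges between good targets of total weight $O(n(\ln m)^{5/4}m^{-1/4})$. Summing~\eqref{eq:need} over its boxes gives
\[
rn\le k+O(n/m^2)+O\bigl(n(\ln m)^{5/4}m^{-1/4}\bigr).
\]
Thus $r=O((\ln m)^{5/4}m^{-1/4})$. Since $\ln k=(3m-1)\ln m$, this is the stated bound.
\end{proof}

\section{Conclusions}

On a network of noiseless quantum channels with free classical communication, choosing the ordered set of targets after the relays have finished costs at most a factor of three in the rate of perfect transfer. No multi-cast code is required. The multi-cast rate can be reached by entanglement swapping alone, but a constant fraction of the optimal rate in general cannot.

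Two questions are left open. The best constant in Theorem~\ref{th:main} lies between $1/3$ and $2/3$, and it is not determined here. It is also not settled whether the factor $\log k$ in Corollary~\ref{cor:cut} is necessary. By Theorem~\ref{th:main}, the answer is the same for delayed-choice protocols as for informed ones.

\begin{thebibliography}{99}
\small

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.

\bibitem{AR} Y.~Aumann and Y.~Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. \emph{SIAM J. Comput.} 27, 1998.

\bibitem{BAKE} S.~B\"auml, K.~Azuma, G.~Kato, and D.~Elkouss. Linear programs for entanglement and key distribution in the quantum internet. arXiv:1809.03120.

\bibitem{BSSW} S.~Bravyi, Y.~Sharma, M.~Szegedy, and R.~de~Wolf. Generating $k$ EPR-pairs from an $n$-party resource state. arXiv:2211.06497.

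\bibitem{CHYZ} K.~Cai, G.~Han, M.~Yang, and W.~Zang. Proof of the Langberg--M\'edard multiple unicast conjecture. arXiv:2610.33497.

\bibitem{DKSV} N.~Devanur, S.~Khot, R.~Saket, and N.~Vishnoi. Integrality gaps for sparsest cut and minimum linear arrangement problems. In \emph{STOC}, 2006.

\bibitem{FKS} A.~Frank, A.~Karzanov, and A.~Seb\H{o}. On integer multiflow maximization. \emph{SIAM J. Discrete Math.} 10, 1997.

\bibitem{GNS} O.~Giladi, A.~Naor, and G.~Schechtman. Bourgain's discretization theorem. \emph{Ann. Fac. Sci. Toulouse Math.} 21, 2012.

\bibitem{HNQ} P.~Hayden, S.~Nezami, X.-L.~Qi, N.~Thomas, M.~Walter, and Z.~Yang. Holographic duality from random tensor networks. \emph{J. High Energy Phys.}, 2016.

\bibitem{HOW} M.~Horodecki, J.~Oppenheim, and A.~Winter. Quantum state merging and negative information. \emph{Commun. Math. Phys.} 269, 2007.

\bibitem{Hu} T.~C.~Hu. Multi-commodity network flows. \emph{Operations Research} 11, 1963.

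\bibitem{KMO} G.~Kato, M.~Murao, and M.~Owari. Multicast quantum network coding as optimal symmetric universal cloning over a quantum network. arXiv:2608.18471.

\bibitem{KPR} P.~Klein, S.~Plotkin, and S.~Rao. Excluded minors, network decomposition, and multicommodity flow. In \emph{STOC}, 1993.

\bibitem{KLNR1} H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler. Perfect quantum network communication protocol based on classical network coding. arXiv:0902.1299.

\bibitem{KLNR2} H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler. General scheme for perfect quantum network coding with free classical communication. arXiv:0908.1457.

\bibitem{KLNR3} H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler. Constructing quantum network coding schemes from classical nonlinear protocols. arXiv:1012.4583.

\bibitem{KM} R.~Koetter and M.~M\'edard. An algebraic approach to network coding. \emph{IEEE/ACM Trans. Networking} 11, 2003.

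\bibitem{LOW} D.~Leung, J.~Oppenheim, and A.~Winter. Quantum network communication: the butterfly and beyond. arXiv:quant-ph/0608223.

\bibitem{LPSW} N.~Linden, S.~Popescu, B.~Schumacher, and M.~Westmoreland. Reversibility of local transformations of multiparticle entanglement. \emph{Quantum Inf. Process.} 4, 2005.

\bibitem{LLR} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica} 15, 1995.

\bibitem{LLL} S.~Liu, Z.~Li, and B.~Li. When multiple-unicast feasibility is equivalent to single-sink routability. arXiv:2610.33655.

\bibitem{MM} K.~Makarychev and Y.~Makarychev. Metric extension operators, vertex sparsifiers and Lipschitz extendability. In \emph{FOCS}, 2010.

\bibitem{NC} M.~Nielsen and I.~Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.

\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

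\bibitem{SVW} J.~Smolin, F.~Verstraete, and A.~Winter. Entanglement of assistance and multipartite state distillation. \emph{Phys. Rev. A} 72, 2005.

\bibitem{SME} A.~Streltsov, C.~Meignant, and J.~Eisert. Rates of multi-partite entanglement transformations and applications in quantum networks. arXiv:1709.09693.

\bibitem{VB} L.~Valiant and G.~Brebner. Universal schemes for parallel communication. In \emph{STOC}, 1981.

\bibitem{ZLL} X.~Zhang, B.~Li, and Z.~Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367.

\end{thebibliography}

\end{document}
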